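# FINITE RISK AND ITERATED LOGARITHMS IN THE MANY-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**0. Summary.** There are $K$ experiments on a Polish sample space. Each hypothesis of a given family specifies their distributions and declares some of them correct. The Kullback–Leibler numbers within the family are assumed finite, and the family is otherwise arbitrary. Risk is the expected number of observations on wrong experiments. We find a necessary and sufficient condition for some procedure to have finite risk, over infinitely many trials, under every hypothesis. The sets of hypotheses under which the several experiments are wrong must lie in $F_\sigma$ sets free of a certain finite configuration, called a ladder. For a finite family containing a ladder, the minimax risk in $N$ trials is asymptotic to an explicit multiple of $\log\log\cdots\log N$. The number of logarithms is the length of the shortest ladder, and every positive number of them occurs.

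**1. Introduction.** Feldman [7] considered two experiments carrying two known densities in unknown order. He replaced the sum of the observations by the number of mistakes, a criterion which does not depend on why an experiment is preferred. He then showed that his optimal procedure has finite risk even when the trials never end. Our purpose is to determine which bandit problems share this property, and how the risk grows in the others.

Let $A=\{1,\dots,K\}$ be the set of experiments, or arms. Let $\mathcal P$ be the space of distributions on the sample space $T$, with the weak topology, and let $I(p,q)$ be the Kullback–Leibler number. The following conditions hold throughout:

(i) $T$ is Polish, and under the hypothesis $\theta=(\theta_1,\dots,\theta_K)\in\mathcal P^K$ each use of arm $a$ gives an independent observation with law $\theta_a$;

(ii) the hypotheses form a set $\Theta\subset\mathcal P^K$, with $I(\theta_a,\theta'_a)<\infty$ for all $\theta,\theta'\in\Theta$ and $a\in A$;

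(iii) the number $N$ of trials is given, and may be infinite;

(iv) each $\theta\in\Theta$ has a nonempty set $C(\theta)$ of correct arms, and using any other arm is a mistake.

We shall sometimes add one of the conditions

(ii)′ the numbers in (ii) are bounded;

(iv)′ $C(\theta)$ consists of the arms with the largest mean payoff.

Procedures may be randomized. We write $n_a$ for the number of observations on $a$, and $R_N(\theta,\pi)$ for the expected number of mistakes made by $\pi$ in $N$ trials. Put $W_a=\{\theta\in\Theta:a\notin C(\theta)\}$.

A *system* is a $K$-tuple $F=(F_a)$ of subsets of $\mathcal P^K$. It is a *cover* if $F_a\supset W_a$ for all $a$. It is called compact, or $F_\sigma$, if each $F_a$ is. Two points of $\mathcal P^K$ *agree on* $S\subset A$ if their coordinates in $S$ are equal.

A *ladder of length* $d\ge0$ in $F$ consists of a point $x\in\mathcal P^K$, sets $A=S_0\supseteq S_1\supseteq\cdots\supseteq S_{d+1}=\emptyset$, and points $\theta^a\in F_a$, $a\in A$, such that

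$$\theta^a\text{ agrees with }x\text{ on }S_i\quad\text{whenever }a\in S_i\setminus S_{i+1}.\tag{1}$$

Note that $x$ is one of the $\theta^a$, and that a ladder can be lengthened by repeating $\emptyset$. The *depth* of $F$ is the least length of a ladder in $F$, or $\infty$ if there is none.

The meaning of (1) is this. Under $x$ the arms outside $S_1$ are wrong and must be used sparingly. Hypotheses which differ from $x$ only on those arms cannot then be firmly excluded, so the arms wrong under them must be used sparingly too. This continues until no arm is left.

The depth can be found by iterating the monotone map

$$\Psi_x(S)=\{a:\text{no point of }F_a\text{ agrees with }x\text{ on }S\}.\tag{2}$$

The sets $\Psi_x^i(A)$ decrease, and they give a ladder if they reach $\emptyset$. Conversely, (1) implies $\Psi_x^i(A)\subset S_i$ by induction. So the depth is the least $d$ with $\Psi_x^{d+1}(A)=\emptyset$ for some $x$, and a finite depth is at most $K-1$. For the system $W$, the set $\Psi_x(A)$ is $C(x)$ if $x\in\Theta$ and $A$ otherwise, so the depth is at least 1.

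Earlier results on finite risk concern chiefly the criterion (iv)′:

(a) Following Lai and Robbins [12], the best coefficient of $\log N$ was found for finite $\Theta$ by Agrawal, Teneketzis and Anantharam [1], and for regular compact families by Graves and Lai [9]. A vanishing coefficient gives, by itself, only $o(\log N)$. For finite $\Theta$, Jun and Zhang [10] obtain bounded regret where it vanishes, and they meet $\log\log N$ as a second-order term.

(b) Bounded regret is attainable when the best mean and a lower bound on the gaps are known (Bubeck, Perchet and Rigollet [2]), or the best mean alone (Garivier, Ménard and Stoltz [8]).

(c) The closest work is that of Lattimore and Munos [13]. For general structured families they give a sufficient condition involving a margin, and a necessary condition. Between the two lie parameters which they call ambiguous.

Section 2 shows that depth governs the order of the risk in $N$ trials. Section 3 proves the principal result: finite risk is attainable if and only if there is an $F_\sigma$ cover without ladders. Section 4 finds the exact asymptotic risk for finite $\Theta$, and Section 5 specializes to (iv)′.

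The use of $F_\sigma$ sets comes from Dembo and Peres [5], who, following Cover [3], studied tests on a single sequence which err finitely often almost surely. Lemma 2.2 is a form of the change of measure in [12].

**2. Finite case.** Put $L_0=N$ and $L_{i+1}=\log L_i$, with $N$ large. We regard the observations on each arm as drawn in advance, independently of one another and of the randomization. Three standard facts will be used.

PROPERTIES OF $\mathcal P$.

(a) Let $f_1,f_2,\dots$ be continuous functions from $T$ to $[0,1]$ which determine weak convergence. Then $\rho(p,q)=\sup_k k^{-1}|\int f_k\,d(p-q)|$ metrizes $\mathcal P$. Summing Hoeffding's inequality over $k$ shows that the empirical distribution $\hat p_n$ of $n$ observations from $p$ satisfies

$$P[\rho(\hat p_n,p)\ge r]\le4e^{-2nr^2}.\tag{3}$$

(b) $I$ is jointly lower semicontinuous, and each set $\{p:I(p,q)\le m\}$ is compact ([6], Lemma 1.4.3).

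(c) $p(E)\log(1/q(E))\le I(p,q)+\log2$ for every event $E$.

Write $\rho_S(x,y)=\max_{b\in S}\rho(x_b,y_b)$, with $\rho_\emptyset=0$. The distance to an empty set is $\infty$. The current vector of empirical distributions is denoted by $\hat x$. Fix $\lambda\in\Theta$ and put

$$X^m=\{x\in\mathcal P^K:\ I(x_b,\lambda_b)\le m,\ I(\lambda_b,x_b)\le m\text{ for all }b\}.$$

These sets are compact, and their union $X$ contains $\Theta$. Corresponding coordinates of any two points of $X$ are mutually absolutely continuous. Intersecting an $F_\sigma$ cover with $X$ does not lower its depth, and makes it an increasing union of compact systems.

LEMMA 2.1. *For every procedure and finite $N$, the function $x\mapsto E_xn_a$ is continuous on $X^m$.*

PROOF. Let $x^{(N)}$ be the joint law of the first $N$ observations on each arm. It depends continuously on $x$, and $E_xn_a=\int h\,dx^{(N)}$ for a Borel function $0\le h\le N$. By the theorems of Lusin and Tietze, $h$ coincides with a continuous function having the same bounds outside a set $E$ of arbitrarily small $\lambda^{(N)}$-measure. Since $I(x^{(N)},\lambda^{(N)})\le KNm$, property (c) makes $x^{(N)}(E)$ uniformly small on $X^m$. Thus $E_xn_a$ is a uniform limit of continuous functions.

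LEMMA 2.2. *Suppose $I(x_b,\theta_b)<\infty$ for all $b$, and let $\eta>0$. There is a constant $D$ such that, for every procedure, arm $a$ and finite $N$, with $P_x$-probability at least $1-\eta$,*

$$n_a\le D\,(E_\theta n_a)\exp\Big\{(1+\eta)\sum_bn_bI(x_b,\theta_b)\Big\}.\tag{4}$$

PROOF. Let $\Lambda$ be the log likelihood ratio of $x$ to $\theta$ for the observations taken. Then $E_x(n_ae^{-\Lambda})\le E_\theta n_a$. Hence $n_a\le(2/\eta)(E_\theta n_a)e^\Lambda$ with probability at least $1-\eta/2$.

Let $\Lambda_{b,n}$ be the log likelihood ratio of the first $n$ observations on $b$. It vanishes if $x_b=\theta_b$. By the strong law,

$$Z=\sum_b\sup_{n\ge0}\,[\Lambda_{b,n}-(1+\eta)nI(x_b,\theta_b)]$$

is finite almost surely. Its law depends on neither the procedure nor $N$, and $\Lambda$ exceeds the exponent in (4) by at most $Z$. Choose $z$ with $P_x[Z>z]\le\eta/2$, and take $D=2e^z/\eta$.

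LEMMA 2.3. *Suppose a ladder of length $d$ has $I(x_b,\theta^a_b)\le\kappa$ for all $a,b$, where $\kappa\ge1$. Then for all large $N$, every procedure has $E_{\theta^a}n_a>L_d/(16K\kappa)$ for some $a$.*

PROOF. Suppose a procedure violates this, and put $y_i=\sum_{b\notin S_i}n_b$, so that $y_{d+1}=N$. Since $\theta^a=x$ for $a\notin S_1$, we have $E_xy_1\le L_d/(16\kappa)$. For $d=0$ this is already impossible.

Let $d\ge1$ and take $\eta=1/(4K)$. With $P_x$-probability at least $1/4$, we have $y_1\le L_d/(8\kappa)$ and (4) holds for all the pairs $(a,\theta^a)$. If $a\notin S_{i+1}$, then $\theta^a$ agrees with $x$ on $S_i$. So on this event

$$y_{i+1}\le D'L_d\,e^{2\kappa y_i},\qquad1\le i\le d,$$

where $D'$ depends only on the ladder. For large $N$ this gives $y_2\le D'L_dL_{d-1}^{1/4}\le L_{d-1}^{1/2}$, and then successively $y_{i+1}\le L_{d-i}^{1/2}$. At $i=d$ we obtain $N\le N^{1/2}$, a contradiction.

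Define a *$\delta$-ladder* by replacing agreement in (1) with $\rho_{S_i}(\theta^a,x)<\delta$. A compact system with no ladder of a given length has, for some $\delta>0$, no $\delta$-ladder of that length. Otherwise we could let $\delta\to0$ along a sequence on which the $S_i$ are fixed and the $\theta^a$ converge. The points $x$ would also converge, since one of the $\theta^a$ is within $\delta$ of $x$ on all arms, and the limit would be a ladder.

LEMMA 2.4. *Let $F$ be a compact system of depth at least $d$, where $1\le d<\infty$. There is a constant $M$ such that, for all large $N$, some procedure has $E_\theta n_a\le ML_d$ for all $a$ and all $\theta\in F_a$.*

PROOF. Choose $\delta$ so that there is no $\delta$-ladder of length $d-1$. Take $B\ge2$ with $2\delta^2B\ge1$, and put $m_i=\lceil BL_{d-i}\rceil$ for $0\le i\le d$. Begin with $m_0$ observations on each arm. At each later trial let $S_i=\{b:n_b\ge m_i\}$, using the current counts. Then $S_0=A$ and $S_d=\emptyset$.

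Say that $a\in S_i\setminus S_{i+1}$ is *vetoed* if $\rho_{S_i}(\theta,\hat x)<\delta$ for some $\theta\in F_a$. If all arms were vetoed, there would be a $\delta$-ladder of length $d-1$. Use the first arm which is not vetoed.

Let $\theta\in F_a$ be true. Arm $a$ can be used while $m_i\le n_a<m_{i+1}$ only if the empirical distribution of some arm, at some sample size at least $m_i$, errs by at least $\delta$. By (3) this has probability at most $De^{-2\delta^2m_i}\le D/L_{d-i-1}$, where $D$ depends only on $K$ and $\delta$. Hence

$$E_\theta n_a\le m_0+D\sum_{i=0}^{d-1}m_{i+1}/L_{d-i-1}=BL_d+O(1).$$

Lemmas 2.3 and 2.4, applied to $W$, give

THEOREM 2.1. *If the sets $W_a$ are compact and $W$ has finite depth $d$, then for large $N$ the minimax risk $\inf_\pi\sup_\theta R_N(\theta,\pi)$ lies between two positive multiples of $L_d$.*

Under (ii)′ there is a corresponding result for arbitrary $\Theta$.

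THEOREM 2.2. *Assume* (ii)′. *Let $d$ be the greatest depth of an $F_\sigma$ cover, and suppose it finite. Then no sequence of procedures has $R_N(\theta,\pi_N)=o(L_d)$ for every $\theta\in\Theta$. If $\varphi(N)/L_d\to\infty$, some sequence has $R_N(\theta,\pi_N)=O(\varphi(N))$ for every $\theta\in\Theta$.*

PROOF. Let $\kappa\ge1$ bound the information numbers. By property (b) it also bounds them on the closure $\bar\Theta$, which therefore lies in $X^\kappa$. Given procedures $\pi_N$, put

$$F_a=\{x\in\bar\Theta:\ E_x^{\pi_N}n_a\le L_d/(16K\kappa)\text{ for all large }N\}.\tag{5}$$

This system is $F_\sigma$ by Lemma 2.1, and its depth exceeds $d$ by Lemma 2.3. If the risks were all $o(L_d)$ it would be a cover, contrary to the choice of $d$.

The second assertion is trivial for $d=0$. Otherwise take a cover of depth $d$ which is an increasing union of compact systems $F^j$. Apply Lemma 2.4 to $F^{j(N)}$, letting $j(N)\to\infty$ so slowly that the lemma applies and its bound is at most $\varphi(N)$. Each $\theta\in W_a$ eventually belongs to $F_a^{j(N)}$, and the result follows.

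**3. Infinite case.** If there is a cover without ladders, the last argument yields any divergent rate, but it does not yield finite risk. For that, all the compact pieces must be handled at once. We let each hypothesis veto its wrong arms after a waiting period of its own, and choose the periods so that some arm always remains available.

LEMMA 3.1. *For any procedure with $N=\infty$, the system $F_a=\{x\in X:E_xn_a<\infty\}$ is $F_\sigma$ and has no ladder.*

PROOF. By Lemma 2.1 and monotone convergence, the set $\{x\in X^m:E_xn_a\le m\}$ is closed. The union of these sets over $m$ is $F_a$.

Suppose there is a ladder. Its point $x$ belongs to $X$. We show by induction on $i$ that, $P_x$-almost surely, the arms outside $S_i$ are used finitely often. This is trivial for $i=0$. Let $a\in S_i\setminus S_{i+1}$, and consider the event

$$G_k=[\,n_a=\infty,\ \ n_b\le k\text{ for all }b\notin S_i\,].$$

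It is determined by the randomization, the observations on the arms of $S_i$, and the first $k$ observations on each other arm. By (1), the laws of these variables under $x$ and $\theta^a$ are mutually absolutely continuous. Since $P_{\theta^a}(G_k)=0$, also $P_x(G_k)=0$. Letting $k\to\infty$ completes the inductive step. At $i=d+1$ every arm is used finitely often, which is impossible.

LEMMA 3.2. *If there is an $F_\sigma$ cover without ladders, there is a procedure whose total number of mistakes has finite moments of all orders under every $\theta\in\Theta$.*

PROOF. We may take the cover to be an increasing union of compact systems $F^j$. Define sets $E^j_S$ by downward induction on $S$:

$$E_A^j=\mathcal P^K,\qquad E_S^j=\bigcup_{a\notin S}\{x\in E^j_{S\cup\{a\}}:\ \rho_{S\cup\{a\}}(x,F_a^j)=0\}.\tag{6}$$

They increase with $j$. For $S\ne A$ they are closed subsets of $\bigcup_aF_a^j$, hence compact. A point of $E^j_\emptyset$ would give a ladder in which the arms are removed one at a time, so $E^j_\emptyset$ is empty. Moreover, for $a\in S$,

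$$\rho_S(y,E_S^j)=\rho_S(y,F_a^j)=0\quad\Longrightarrow\quad\rho_{S\setminus\{a\}}(y,E^j_{S\setminus\{a\}})=0.\tag{7}$$

Indeed, some $x\in E_S^j$ agrees with $y$ on $S$, and (6) puts this $x$ in $E^j_{S\setminus\{a\}}$.

For $\theta\in\Theta$, let $j(\theta)$ be the least $j$ such that $\theta\in F_a^j$ for all $a\notin C(\theta)$. Let $r(\theta)$ be the smallest *positive* member of the finite list

$$1,\qquad\rho_S(\theta,E_S^{j(\theta)}),\qquad\rho_S(\theta,F_a^{j(\theta)})\qquad(S\subset A,\ a\in A).\tag{8}$$

Thus any distance in (8) which is less than $r(\theta)$ is zero.

Begin with one observation on each arm. Thereafter say that $\theta\in W_a$ *vetoes* $a$ if the current counts and empirical distributions satisfy

$$2n_a^{-1/3}\le r(\theta),\qquad\rho(\theta_b,\hat x_b)<n_b^{-1/3}\ \text{ for every }b\text{ with }n_b\ge n_a.\tag{9}$$

Use the first arm which no hypothesis vetoes. For given counts, the set of $\hat x$ at which an arm is vetoed is open, so the rule is measurable.

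We must show that such an arm always exists. Suppose not. Number the arms so that $n_1\le\cdots\le n_K$, let $\theta^i$ veto arm $i$, and put $A_i=\{i,\dots,K\}$, with $A_{K+1}=\emptyset$. By (9), for $k\le i$,

$$\rho_{A_i}(\theta^k,\theta^i)<2n_i^{-1/3}\le\min\{r(\theta^k),r(\theta^i)\}.\tag{10}$$

We claim that for each $i=1,\dots,K$ there is $y\in\{\theta^1,\dots,\theta^i\}$ with

$$\rho_{A_{i+1}}(y,E_{A_{i+1}}^{j(y)})=0.\tag{11}$$

For $i=1$ this follows from (7). Suppose $y$ serves for $i-1$, and put $z=\theta^i$. There are two cases.

If $j(z)\le j(y)$, then $z\in F_i^{j(y)}$. By (10), $\rho_{A_i}(y,F_i^{j(y)})<r(y)$, so this distance is zero. By (7), $y$ serves for $i$.

If $j(z)>j(y)$, then $E_{A_i}^{j(y)}\subset E_{A_i}^{j(z)}$. By (10) and the inductive hypothesis, $\rho_{A_i}(z,E_{A_i}^{j(z)})<r(z)$, so this distance is zero. Since $z\in F_i^{j(z)}$, (7) shows that $z$ serves for $i$.

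This proves the claim. At $i=K$, (11) says that $E_\emptyset^{j(y)}$ is nonempty, a contradiction. The procedure is therefore well defined.

Now let $\theta$ be true. Let $\nu$ be the last sample size $n$ at which the empirical distribution of some arm errs by at least $n^{-1/3}$, with $\nu=0$ if there is none. By (3),

$$P_\theta[\nu\ge n]\le4K\sum_{k\ge n}\exp(-2k^{1/3}),$$

so $\nu$ has finite moments of all orders. A wrong arm $a$ is vetoed by $\theta$ itself whenever $n_a>\max\{\nu,8r(\theta)^{-3}\}$. The total number of mistakes is therefore at most

$$K\,[1+\nu+8r(\theta)^{-3}].\tag{12}$$

We can now prove

THEOREM 3.1. *Under* (i)–(iv), *with $N=\infty$, the following are equivalent.*

(a) *Some procedure has finite risk at every $\theta\in\Theta$.*

(b) *There is an $F_\sigma$ cover without ladders.*

(c) *For some procedure, the number of mistakes has finite moments of all orders at every $\theta\in\Theta$.*

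(d) *$\Theta$ is the union of an increasing sequence of sets $\Theta_j$, on each of which some procedure $\pi_j$ has bounded risk.*

PROOF. Lemma 3.1 gives (a)$\Rightarrow$(b), and Lemma 3.2 gives (b)$\Rightarrow$(c). Clearly (c)$\Rightarrow$(a). For (a)$\Rightarrow$(d), let $\Theta_j$ be the set where the risk is at most $j$.

Assume (d), and let $F_a^j$ be the closure of $W_a\cap\Theta_j\cap X^j$. By Lemma 2.1, $E_x^{\pi_j}n_a$ remains bounded on $F_a^j$. So $F^j$ has no ladder, by Lemma 3.1. The systems $F^j$ increase, and a ladder involves only finitely many points. Hence their union is a cover satisfying (b).

When the $W_a$ are themselves $F_\sigma$, condition (b) says simply that $W$ has no ladder. In that case *finite risk is attainable on $\Theta$ as soon as it is attainable on every subfamily of at most $K$ hypotheses.* No margin or uniformity is required.

If $W$ is compact and has no ladder, the risk can even be made bounded on $\Theta$. Choose $\delta$ so that there is no $\delta$-ladder of length $K-1$, and use (9) with $r\equiv\delta$. Vetoes on all arms would form such a $\delta$-ladder, so the procedure is well defined and (12) applies.

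**4. Computation of the asymptotic risk.** Let $\Theta$ be finite. If $W$ has no ladder, the minimax risk is bounded in $N$. Suppose then that $W$ has finite depth $d$. Write $L=L_d$, and take $F=W$ in (2).

Call $U\subset C(\theta)$ *adequate* for $\theta$ if $\Psi_\theta^{d-1}(U)\ne\emptyset$. By the definition of $d$, the set $C(\theta)$ is adequate. Let $H(\theta,U)$ be the set of $\theta'\in\Theta$ which agree with $\theta$ on $C(\theta)$ and satisfy $U\not\subset C(\theta')$. Define

$$c(\theta)=\min_{U\text{ adequate}}\ \min\Big\{\sum_{b\notin C(\theta)}z_b:\ z\ge0,\ \sum_{b\notin C(\theta)}z_bI(\theta_b,\theta'_b)\ge1\text{ for all }\theta'\in H(\theta,U)\Big\}.\tag{13}$$

These linear programs are feasible, since $\theta\notin H(\theta,U)$. The set $H(\theta,U)$ is empty exactly when $U\subset\Psi_\theta(C(\theta))$. Hence $c(\theta)>0$ exactly when $\Psi_\theta^{d+1}(A)=\emptyset$, and this happens for at least one $\theta$.

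THEOREM 4.1. *Let $\Theta$ be finite and let $W$ have finite depth $d$. If $\log(1+R_N(\theta,\pi_N))=o(L_d)$ for all $\theta$, then*

$$\liminf_{N\to\infty}R_N(\theta,\pi_N)/L_d\ge c(\theta)\quad\text{for all }\theta.$$

*Some sequence of procedures has $R_N(\theta,\pi_N)/L_d\to c(\theta)$ for all $\theta$ simultaneously. Consequently the minimax risk is asymptotic to $L_d\max_\theta c(\theta)$, and the Bayes risk for a strictly positive prior $\xi$ is asymptotic to $L_d\sum_\theta\xi(\theta)c(\theta)$.*

PROOF. Fix $\theta$ and $0<\eta<1/5$. By Lemma 2.2, for large $N$, with $P_\theta$-probability at least $1-K|\Theta|\eta$,

$$\log n_a\le(1+\eta)\sum_bn_bI(\theta_b,\theta'_b)+\eta L\quad\text{for all }a\text{ and all }\theta'\in W_a.\tag{14}$$

We work on this event. Let $\kappa\ge1$ bound the information numbers, and put

$$V_i=\{a:n_a\ge L_i/(3K\kappa)\},\qquad0\le i\le d-1.$$

The set $V_0$ is nonempty. If $a\in V_i$ and $\theta'\in W_a$, then (14) gives, for large $N$,

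$$\sum_bn_bI(\theta_b,\theta'_b)\ge(1-3\eta)L_{i+1}.\tag{15}$$

This is impossible for $\theta'=\theta$, so $V_i\subset C(\theta)$. For $i\le d-2$, (15) forces $\theta'$ to differ from $\theta$ on some arm of $V_{i+1}$. Thus $V_i\subset\Psi_\theta(V_{i+1})$, and so $V_{d-1}$ is adequate. For $i=d-1$, (15) shows that $z_b=n_b/((1-3\eta)L)$ is feasible in (13) with $U=V_{d-1}$. At least $(1-3\eta)c(\theta)L$ mistakes have therefore been made. Letting $\eta\to0$ proves the lower bound.

For the upper bound we estimate and then verify, as Kiefer and Sacks [11] do, but with $d$ successive verifications. Choose $B$ so that $BI\ge2$ for every positive information number $I$ of the family. Take $\lceil L^{1/2}\rceil$ observations on each arm, and let $\tau$ be a maximum likelihood estimate. Let $U,z$ attain $c(\tau)$, and put $U_i=\Psi_\tau^i(U)$, which is a subset of $C(\tau)$. Continue as follows.

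*Stage 0.* Take $\lceil(1+2\eta)z_bL\rceil$ observations on each $b\notin C(\tau)$, and $\lceil BL\rceil$ on each $b\in C(\tau)$.

*Stage $i$, for $1\le i\le d-1$.* Take $\lceil BL_{d-i}\rceil$ observations on each arm of $U_{i-1}$.

*Stage $d$.* Spend all remaining trials on an arm of $U_{d-1}$.

After stage $i\le d-1$, make the following check, using only that stage's observations. The log likelihood ratio of $\tau$ to $\theta'$ must be at least $(1+\eta)L_{d-i}$ for every $\theta'$ with $U_i\not\subset C(\theta')$. If a check fails, discard the data and finish with the procedure of Lemma 2.4, at expected cost $O(L)$. The stages before the last take $O(\log N)$ trials, so they fit when $N$ is large.

Let $\theta$ be true. Then $\tau=\theta$ with probability tending to 1. In that case each hypothesis $\theta'$ in check 0 either belongs to $H(\theta,U)$ or differs from $\theta$ on $C(\theta)$. Each one in check $i\ge1$ differs from $\theta$ on $U_{i-1}$, by (2). So every ratio examined in check $i$ has mean at least $(1+2\eta)L_{d-i}$. By the weak law, all checks pass with probability tending to 1. The preliminary sample, stage 0 and the fallback procedure therefore contribute at most $(1+2\eta)c(\theta)L+o(L)$ to the risk.

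Whatever the value of $\tau$, stage $i+1$ has length $O(L_{d-i-1})$, and it contains mistakes only if $U_i\not\subset C(\theta)$. But then the true hypothesis is among those examined in check $i$. By Markov's inequality that check passes with probability at most

$$\exp\{-(1+\eta)L_{d-i}\}=L_{d-i-1}^{-1-\eta}.$$

So stages $1,\dots,d$ contribute $o(1)$. Letting $\eta\to0$ slowly with $N$ gives the required sequence.

Finally, procedures within 1 of the minimax or Bayes risk have risk $O(L)$ at every $\theta$. The lower bound applies to them, and the last assertion follows.

For $d=1$ and a single correct arm, (13) is the linear program of [1] and [9]. A minimum over several correct answers also occurs in Degenne and Koolen [4]. If a mistake on $b$ costs $\ell(\theta,b)>0$, the same proof applies with objective $\sum\ell(\theta,b)z_b$.

EXAMPLES.

(a) Let $K=2$. There is a ladder exactly when a point of $W_1$ and a point of $W_2$ agree on some arm. Feldman's hypotheses $(p_1,p_2)$ and $(p_2,p_1)$ agree on neither arm, so his risk is bounded.

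(b) Take $K\ge2$ binomial arms and numbers $0<p_1<\cdots<p_K<q<1$. The hypotheses are

$$\theta^k=(q,\dots,q,p_k,p_{k+1},\dots,p_K),\qquad k=1,\dots,K.$$

A mistake is a use of the worst arm, which under $\theta^k$ is arm $k$.

For $k>1$ we have $k-1\in\Psi_{\theta^k}(\{k-1\})$, so the iteration at $\theta^k$ never reaches $\emptyset$. For nonempty $S$ we have $\Psi_{\theta^1}(S)=\{a:a>\min S\}$. Hence the depth is $K-1$. A subset $U$ of $\{2,\dots,K\}$ is adequate for $\theta^1$ exactly when it contains 2, and then $H(\theta^1,U)=\{\theta^2\}$. The minimax risk is therefore asymptotic to

$$\frac{\overbrace{\log\log\cdots\log}^{K-1}N}{p_1\log(p_1/q)+(1-p_1)\log[(1-p_1)/(1-q)]}.\tag{16}$$

**5. The condition (iv)′.** Now let the correct arms be those with the largest mean payoff, all means being finite. At each fixed $\theta$, the usual regret lies between two positive multiples of the risk. Call $(\theta,\theta')$ a *confusing pair* if the two hypotheses agree on $C(\theta)$ and have no correct arm in common. Such pairs are the source of the logarithmic lower bounds in [1] and [9].

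Under (iv)′ the depth of $W$ is 1 if there is a confusing pair, and $\infty$ otherwise. Indeed, if $\theta'$ agrees with $\theta$ on $C(\theta)$, these arms have equal means under $\theta'$, so they are all correct or all wrong. Hence $\Psi_\theta(C(\theta))$ is either $C(\theta)$ or $\emptyset$.

THEOREM 5.1. *Assume* (iv)′.

(a) *If the $W_a$ are $F_\sigma$, some procedure has regret bounded in $N$ at each $\theta$ if and only if there is no confusing pair.*

(b) *Let $\Theta$ be any family which satisfies* (ii)′ *and on whose closure the means are continuous. If some sequence of procedures has regret $o(\log N)$ at each $\theta$, then some single procedure has regret bounded in $N$ at each $\theta$.*

PROOF. Part (a) follows from Theorem 3.1 and the remark above.

For (b), extend $C$ to $\bar\Theta$ by comparing means, and form the system (5) with $d=1$. It is an $F_\sigma$ cover of depth greater than 1. Put

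$$\Theta'=\{x\in\bar\Theta:\ x\in F_a\text{ for every }a\notin C(x)\},$$

which contains $\Theta$, and put $W'_a=\{x\in\Theta':a\notin C(x)\}$. Each set $\{x\in\bar\Theta:C(x)=S\}$ is the intersection of an open set and a closed set. Hence $W'$ is an $F_\sigma$ cover. Since $W'_a\subset F_a$, its depth exceeds 1. By the remark above, applied to $\Theta'$, its depth is then infinite, and Theorem 3.1 applies.

Part (a) covers every family satisfying (ii) whose distributions and means depend continuously on a parameter in a $\sigma$-compact set, such as an open or closed subset of Euclidean space. For these families the ambiguous parameters of [13] never prevent bounded regret. For instance, take two binomial arms $(p,f(p))$ with $f:(0,1)\to(0,1)$ continuous. Bounded regret at every $p$ is attainable if and only if there are no $p,p'$ with $p<f(p)=f(p')<p'$.

The $F_\sigma$ assumption in (a) cannot be dropped. Let $p$ range over $[0.4,0.6]$, and let the success probabilities be $(p,0.3)$ for rational $p$ and $(p,0.7)$ for irrational $p$. There is no confusing pair. By Baire's theorem, however, any $F_\sigma$ set containing $W_1$ contains a point $(p,0.7)$ with $p$ rational in this interval. Together with $(p,0.3)\in W_2$ it forms a ladder. So no procedure has bounded regret at every hypothesis, and by (b) none has regret $o(\log N)$ at every hypothesis. A different family in which the logarithmic lower bounds cannot all be attained is given in [14].
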